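# How Much Does It Cost to Solve a Game with Sampled Moves? The Branching Factor of Self-Play Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can prune a game tree by proposing moves for both players. Existing analysis of this scheme treats the pruned action space as given, although in practice it is a random sample. We ask how many samples and leaf evaluations are needed to solve a game when the model proposes an optimal move with probability at least $p$ at every state. For win–lose games with arbitrarily many actions, we prove that the optimal branching factor per ply is
$$\frac1p+2\log\frac1p+O(1).$$
A short recursive algorithm attains this rate, and the lower bound applies to every adaptive randomized algorithm. The algorithm searches repeated proposals independently. If repeats are instead merged into a set, the number of samples per state needed to preserve the value of an $H$-round game has a sharp threshold at $H\log H/\log\frac1{1-p}$. Without merging, a number independent of $H$ suffices.

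## 1 Introduction

Guo et al. (2024) combine a large language model (LLM) with self-play tree search. At each state they ask the model for its best move twenty times and search only the moves it names. Their analysis bounds the value error in terms of the size of the pruned action space and the loss from pruning at the worst state.

The worst-state loss says little about a pruner that samples. A deep tree is likely to contain a state at which every sample is bad, even when the model is good everywhere. A more direct measure of the model's quality is its *coverage* $p$, a lower bound on the probability that a single proposal is optimal.

We therefore ask what it costs to solve a game when coverage is all that is known. With a single player, the search needs only one good line. With two players, it must answer every sampled reply, so each extra sample for one player gives the other player's pruner a new chance to fail. A loss also cannot be certified, since a winning move may not have been drawn yet. It is not clear in advance that the cost is even singly exponential in the depth.

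We show that it is, and we determine the base of the exponential up to an additive constant. The term $1/p$ pays for finding a winning move. The term $2\log(1/p)$ pays for becoming confident that the opponent has no answer to it.

The paper makes three contributions.

1. We give an algorithm that solves a game of $D$ plies with $O\big((1/p+2\log(1/p)+7)^D\big)$ expected calls, whatever the number of actions.
2. We prove that every algorithm needs $\Omega\big(\max\{1/p,\ 1/p+2\log(1/p)-90\}^D\big)$ leaf evaluations. This is the main result.
3. We locate the sample threshold for pruning to a set, and show that keeping repeated samples removes its dependence on the horizon.

## 2 Related Work

**Search with sampled actions.** Sampled MuZero (Hubert et al., 2021) plans over actions drawn from a policy, with guarantees as the number of samples tends to infinity. Sparse sampling (Kearns et al., 2002) and its extension to games (Lanctot et al., 2013) sample chance outcomes but enumerate actions. Smith and Nau (1994) and Lim and Lee (2006) analyze forward pruning. The latter already find that pruning errors can grow with depth, and Proposition 5.5 quantifies this effect for a sampling pruner.

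**Game-tree complexity.** Evaluating a $d$-ary win–lose tree has randomized branching factor $(d-1+\sqrt{d^2+14d+1})/4$, with or without bounded error (Saks and Wigderson, 1986; Santha, 1995). Uniform proposals on $d$ actions have coverage $1/d$, so this gives a lower bound of about $1/(2p)$ for our problem. We know of no stronger published bound. The matching algorithm has a cost that grows with the number of actions.

Pearl (1980) and Boige et al. (2025) analyze exact solvers on random games. Growth rates for bounded-error evaluation of recursive functions are rarely known; see Al-Dhalaan and Ben-David (2026). Our first-order bound, Lemma A.2, is a coupling argument in the spirit of sabotage and conflict complexity (Ben-David and Kothari, 2018; Gavinsky et al., 2018). The logarithmic term needs a different argument.

**Reconstruction and sequential testing.** Our hard distribution is the hard-core broadcast process. On a regular tree with all leaves observed, its root can be reconstructed from degree about $p^{-1}\log(1/p)$ onward (Brightwell and Winkler, 2004; Bhatnagar et al., 2010). We allow infinite degree and charge for each adaptively chosen leaf.

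Proposition 5.6 uses the error recursion familiar from such reconstruction arguments and from formula amplification (Valiant, 1984). Looking for a good move at a single state resembles quickest search over multiple sequences (Lai et al., 2011). Here each observation is itself the output of a search.

## 3 Preliminary

### 3.1 Turn-Based Zero-Sum Games

A game has a finite action set $\mathcal A$ and lasts $D\ge1$ plies. A game of $H$ rounds has $D=2H$. A state is a string of actions, the root $s_0$ is the empty string, and $s\circ a$ denotes concatenation. Values are measured for the player whose turn it is. They are given at the leaves, and elsewhere
$$V(s)=\max_{a\in\mathcal A}\,\big(-V(s\circ a)\big).$$
In a *win–lose* game all values are $\pm1$. We label a state $\mathsf W$ if its value is $1$ and $\mathsf L$ otherwise. Every child of an $\mathsf L$ state is $\mathsf W$, and every non-leaf $\mathsf W$ state has an $\mathsf L$ child.

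### 3.2 Sampled Pruning

The search may make two kinds of call.

- $\mathrm{Sample}(s)$ returns an independent action from the model's distribution $\pi(\cdot\mid s)$.
- $\mathrm{Evaluate}(s)$ returns a critic value $\hat V(s)$ at a leaf $s$.

The critic is exact, $\hat V=V$, except in Proposition 5.6.

There are two ways to run minimax with $k$ samples per state. *Merged search* draws $k$ actions once at each state and computes the value of the game restricted to the resulting sets. This is the value that the search of Guo et al. (2024) aims to estimate. *Unmerged search* gives each of the $k$ draws its own recursive search with fresh samples, even when two draws coincide.

Logarithms are natural, and $x_+=\max\{x,0\}$. We write $\ell=\log(1/p)$ and $\kappa=\log\frac1{1-p}$.

## 4 Algorithm

Set $q=p(1-p)$ and $k_0=\lceil q^{-1}\log\frac1{pq}\rceil$.

> **Algorithm 1: Self-play with independent confirmation**
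>
> $\mathrm{Solve}(s,k)$:
> 1. If $s$ is a leaf, call $\mathrm{Evaluate}(s)$ and return its label.
> 2. For $j=1,\dots,k$: draw $a\leftarrow\mathrm{Sample}(s)$, and return $\mathsf W$ if $\mathrm{Solve}(s\circ a,\ k_0+j)=\mathsf L$.
> 3. Return $\mathsf L$.
>
> **Output** $\mathrm{Solve}(s_0,\lceil 2/p\rceil)$.

**Search.** A state is declared won as soon as one proposal appears to win. No results are cached, so a good move that was misjudged gets another chance when it is drawn again.

**Confirmation.** The $j$-th proposal is accepted after it survives $k_0+j$ replies. The increasing budget makes the probabilities of false acceptance summable. It adds little to the cost, because a bad proposal is usually refuted well before the budget runs out.

## 5 Theory

We make one assumption about the model.

**Assumption 5.1 (Coverage).** At every non-leaf state $s$, the distribution $\pi(\cdot\mid s)$ gives total probability at least $p$ to the actions $a$ with $-V(s\circ a)=V(s)$.

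This probability may be spread over many actions, none of which need be individually likely.

Consider algorithms that know $p$, $D$ and $\mathcal A$, and that find the root label with probability at least $2/3$ in every win–lose game satisfying Assumption 5.1. Let $\mathrm{Cost}(p,D)$ be the infimum of their worst-case expected numbers of calls. The worst case ranges over all finite action sets. Define
$$\lambda_+=\frac1p+2\ell+7,\qquad \lambda_-=\frac1p+(2\ell-90)_+ .$$

**Theorem 5.2 (Upper bound).** Let $0<p\le1/3$. In every win–lose game satisfying Assumption 5.1, Algorithm 1 is correct with probability at least $2/3$ and makes at most $16\lambda_+^D$ calls in expectation.

*Proof.* The argument is in Appendix B.1. ∎

**Theorem 5.3 (Lower bound).** For $0<p\le1/3$, we have $\mathrm{Cost}(p,D)\ge\lambda_-^D/864$. This holds even if $\pi$ is known to be uniform, any leaf may be evaluated, and only evaluations are counted.

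*Proof.* The argument is in Appendix A. ∎

**Corollary 5.4 (Optimal branching factor).** Uniformly over $0<p\le1/3$, every limit point of $\mathrm{Cost}(p,D)^{1/D}$ as $D\to\infty$ equals $1/p+2\log(1/p)+O(1)$.

Here is an informal reason for the coefficient $2$. With $k$ replies, a bad move is accepted with probability about $e^{-pk}$. A losing state tries at least about $1/p$ moves, so it is misjudged with probability about $e^{-pk}/p$ or more. This reduces its parent's effective coverage and adds about $e^{-pk}/p^2$ to the branching factor. The replies themselves add about $pk$. The sum is smallest near $pk=2\log(1/p)$.

The proof must also cover algorithms that interleave subtrees, abandon them and return later, or pool weak evidence from many of them. It can lose only a factor $1+O(p)$ per ply in doing so. We achieve this by carrying three divergence inequalities through the induction together.

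The upper bound extends to leaf values in $[-1,1]$ by threshold tests, as in Pearl (1980). Asking whether the first player can secure at least a given payoff defines a win–lose game, and optimal moves remain optimal in it. Bisection with $n$ tests, each decided by a majority of independent runs, finds $V(s_0)$ within $2^{-n}$ with probability $1-\delta$. It uses $O(n\log(2n/\delta)\lambda_+^D)$ expected calls.

We next compare the two ways of treating repeated samples. Let $\mathrm{err}(p,H,k)$ be the supremum of the error probability of merged search over $H$-round win–lose games satisfying Assumption 5.1.

**Proposition 5.5 (Merged search).** Fix $p,\epsilon\in(0,1)$ and let $H\to\infty$. Then
$$\mathrm{err}(p,H,k)\to\begin{cases}1&\text{if } 2\le k\le(1-\epsilon)\,\kappa^{-1}H\log H,\\[2pt] 0&\text{if } k\ge(1+\epsilon)\,\kappa^{-1}H\log H.\end{cases}$$

*Proof.* The argument is in Appendix B.2. ∎

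For unmerged search we can also allow an inexact critic and nearly optimal proposals.

**Proposition 5.6 (Unmerged search).** Suppose $|\hat V-V|\le\varepsilon$ at the leaves. Suppose that at every state $s$ of depth $d<D$, a proposal satisfies $-V(s\circ a)\ge V(s)-\eta_d$ with probability at least $p$, where $\eta_d\ge0$. Let $0<\beta\le1/2$ and let $k\ge1$ satisfy
$$k(1-p+p\beta)^k\le\beta,$$
which holds whenever $k\ge\frac4p\log\frac2{p\beta}$. Then unmerged search overestimates $V(s_0)$ by more than $\varepsilon+\sum_{d<D}\eta_d$ with probability at most $\beta$. The same bound holds for underestimation.

*Proof.* The argument is in Appendix B.3. ∎

This applies to the discounted games of Guo et al. (2024) with deterministic rewards, after folding the rewards into the leaf values. Suppose the critic has error $\varepsilon_0$ and a proposal is $\eta$-optimal with probability at least $p$. Then the value error is at most $\gamma^H\varepsilon_0+2\eta/(1-\gamma)$ with probability $1-2\beta$, using the same $k$ for every $H$.

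## 6 Example

Take $k=20$, as in the experiments of Guo et al. (2024), and $p=1/2$. The construction in Appendix B.2 gives five-round games in which the error probability of merged search approaches
$$1-(1-2^{-20})^{20^5}>0.95.$$
For the same $k$ and $p$, the condition of Proposition 5.6 holds with $\beta=2\cdot10^{-5}$. Unmerged search therefore errs with probability at most $2\cdot10^{-5}$ in every win–lose game with this coverage, at every depth. These figures are worst-case calculations, not measurements on a language model.

## 7 Conclusion

A model with coverage $p$ makes the cost of solving a game independent of the number of legal moves. The best possible branching factor is $1/p+2\log(1/p)+O(1)$. Merging repeated proposals is not harmless, since it can force the number of samples per state to grow like $H\log H$.

We have not determined the additive constant. With our unoptimized constants, the lower bound exceeds $1/p$ only for very small $p$. The hard games have action sets that grow with the depth. The optimal cost with an inexact critic or only nearly optimal proposals remains open.

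## A Lower Bound Analysis

### A.1 A Random Game

Take a tree of height $h$ in which every internal node has countably infinitely many children. Label it from the root down. The children of an $\mathsf L$ node are all $\mathsf W$. The children of a $\mathsf W$ node are independently $\mathsf L$ with probability $p$ and $\mathsf W$ otherwise. Let $P_W,P_L$ be the laws given the root label, with expectations $E_W,E_L$.

A *procedure* is a finite deterministic decision tree that queries leaf labels. Its *transcript* $\omega$ is the ordered list of queries and answers. Let $\tau$ be the length of the transcript and $\mathcal F_t$ the information in its first $t$ entries. A function of the transcript carries the subscript $t$ after $t$ queries, and no time subscript at termination. Let $\mathrm{TV}$ be the total variation distance between the laws of the final transcript under $P_W$ and $P_L$.

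We write $P_W(\omega)$ and $P_L(\omega)$ for the probabilities that the leaves agree with $\omega$. Let $\omega_i$ be the part of $\omega$ below the $i$-th child of the root. Agreement with $\omega$ is a product event. Hence, given the root label and $\omega$, the subtrees are independent and the $i$-th is conditioned only on $\omega_i$. All sums and products over $i$ below have finitely many nontrivial terms.

**Proposition A.1.** For $p\in(0,1)$ and $h\ge1$, every procedure satisfies $E_W\tau\ge\frac12\lambda_-^h\,\mathrm{TV}^2$.

The next lemma proves this when $\ell\le45$.

**Lemma A.2.** Every procedure satisfies $\mathrm{TV}\le p^hE_W\tau$.

*Proof.* Define
$$\nu_0(\omega)=\mathbf 1\{\omega=\emptyset\},\qquad \nu_{h+1}(\omega)=\prod_i\big((1-p)P_W(\omega_i)+p\,\nu_h(\omega_i)\big),$$
where $P_W$ in the product refers to height $h$. By induction, $\nu_h(\emptyset)=1$ and $\nu_h\le\min\{P_W,P_L\}$.

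We claim that for any next query, the values of $\nu_h$ at the two extensions of $\omega$ sum to at least $(1-p^h)\nu_h(\omega)$. This is trivial for $h=0$. At height $h+1$, a query in subtree $i$ affects only the $i$-th factor. Summed over the two answers, that factor loses at most $p^{h+1}\nu_h(\omega_i)$, and it was at least $\nu_h(\omega_i)$. The claim follows.

Summing these losses over the internal nodes of the decision tree gives
$$\mathrm{TV}\le1-\sum_{\omega\text{ final}}\nu_h(\omega)\le p^h\sum_{\omega\text{ internal}}P_W(\omega)=p^hE_W\tau.\qquad∎$$

In Appendices A.2–A.4 we assume $\ell\ge45$ and write $\lambda=\lambda_-=1/p+2\ell-90$. Numerical inequalities involving only $p$ and $\ell$ use this assumption without further mention.

### A.2 Leaf Level

For $h\ge1$, $P_L(\omega)>0$ implies $P_W(\omega)>0$. Indeed, the finitely many children touched by $\omega$ are all $\mathsf W$ with positive $P_W$-probability. So the likelihood ratio $X=P_L(\omega)/P_W(\omega)$ is a $P_W$-martingale with mean $1$. From now on we consider only transcripts with $P_W(\omega)>0$. Put
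$$f(x)=\frac{(x-1)_+^2}{x},\qquad\varphi(x)=x\log x-x+1,$$
with $f(0)=0$ and $\varphi(0)=1$. Both functions are nonnegative, and $0\le f'\le1$.

We say that $\mathcal P_h(w)$ holds if every procedure at height $h$ satisfies
$$E_Wf(X)\le E_W\tau/w,\tag{P1}$$
$$E_W(1-X)_+^2\le4E_W\tau/w,\tag{P2}$$
$$E_W\varphi(X)\le(1+1/\ell)\,E_L\tau/w.\tag{P3}$$

**Lemma A.3 (Leaf).** $\mathcal P_1(1/\kappa)$ holds.

*Proof.* Under $P_L$ every answer is $\mathsf W$. The left sides of (P1) and (P2) are at most
$$E_W(X-1)_+=E_W(1-X)_+=P_W(\text{some answer is }\mathsf L)\le pE_W\tau\le\kappa E_W\tau.$$
Let $j\le E_L\tau$ be the number of distinct leaves queried when all answers are $\mathsf W$. Then $X=e^{\kappa j}$ on that transcript and $X=0$ on all others. Hence $E_W\varphi(X)=\kappa j$, which gives (P3). ∎

### A.3 A Martingale for One Subtree

Properties (P1) and (P2) constrain only whole runs that start from an unexplored tree. To handle interleaving, we turn them into a process that can be followed one query at a time. The tool is the value function of an optimal stopping problem, as in the Snell envelope.

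**Lemma A.4.** Suppose $\mathcal P_h(w)$ holds with $w\ge1$. Put
$$\rho=\frac p{(1-p)w},\qquad\theta=\frac1{64p}.$$
There is a positive function $m$ of the transcript, with $m(\emptyset)=1$, such that for every procedure $m_t$ is a $P_W$-martingale and
$$(1-\rho)^tm_t\le\min\{1-p+pX_t,\ 1+p\},\tag{1}$$
$$E_W\big[\big((1-\rho)^{\tau/2}m\big)^\theta\big]\le1.\tag{2}$$

*Proof.* **Construction.** Let $g(x)=x-f(x)$. This equals $x$ for $x\le1$ and $2-1/x$ for $x\ge1$. Define
$$U(\omega)=\inf E_W\big[g(X)+\tau'/w\mid\omega\big].$$
The infimum is over procedures that continue from $\omega$, where $\tau'$ counts the additional queries and $X$ is the final likelihood ratio.

Stopping at once shows that $0\le U_t\le g(X_t)\le\min\{X_t,2\}$. Together with (P1), it also gives $U(\emptyset)=1$. Making one query and then continuing almost optimally shows that
$$\alpha_t:=E_W[U_{t+1}-U_t\mid\mathcal F_t]\ge-1/w.$$
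Put $Y_t=1-p+pU_t\in[1-p,1+p]$ and $\bar Y_t=E_W[Y_{t+1}\mid\mathcal F_t]$. Then $\bar Y_t\ge Y_t-p/w\ge(1-\rho)Y_t$. Define
$$m_t=\prod_{s<t}Y_{s+1}/\bar Y_s.$$
This depends only on the ordered transcript and is a martingale. It satisfies $(1-\rho)^tm_t\le Y_t$, which implies (1).

**Variance bound.** Let $v_t=\mathrm{Var}_W(U_{t+1}\mid\mathcal F_t)$. The conditional mean increment of $(U_t-1)^2$ is $v_t+\alpha_t^2+2(U_t-1)\alpha_t$. Also $|U_t-1|\le1$ and $|\alpha_t|\le\alpha_t+2/w$. Summing over the queries of any continuation from $\omega$ gives
$$E_W\Big[\sum_t v_t\Bigm|\omega\Big]\le E_W\big[(U-1)^2+2(U-U(\omega))+4\tau'/w\bigm|\omega\big].\tag{3}$$
The right side is always at most $5+4E_W[\tau'\mid\omega]/w$.

For $\omega=\emptyset$ we can say more. We have $1-E_W\tau/w\le E_WU\le E_Wg(X)\le1$. Pointwise,
$$(U-1)^2\le(g(X)-1)^2+2(g(X)-U)\le f(X)+(1-X)_+^2+2(g(X)-U).$$
By (P1) and (P2), $E_W(U-1)^2\le7E_W\tau/w$. So for $\omega=\emptyset$ the right side of (3) is at most $11E_W\tau/w$.

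Now let $\Pi(\omega)=\sup E_W[\sum_t(v_t-11/w)\mid\omega]$, with the supremum over continuations from $\omega$. The two bounds above give $0\le\Pi\le5$ and $\Pi(\emptyset)=0$. Making one query and then continuing almost optimally gives
$$v_t\le11/w+\Pi_t-E_W[\Pi_{t+1}\mid\mathcal F_t].\tag{4}$$

**Moment bound.** Put $S_t=((1-\rho)^{t/2}m_t)^\theta$ and $B_t=S_t/Y_t^\theta$. Then
$$B_{t+1}=B_t(1-\rho)^{\theta/2}(Y_t/\bar Y_t)^\theta.$$
So $B_{t+1}$ is $\mathcal F_t$-measurable, and $B_t\ge(1-\rho)^{\theta/2}B_{t+1}\ge(1-1/w)B_{t+1}$. Summation by parts gives
$$\sum_{t<\tau}B_{t+1}(\Pi_t-\Pi_{t+1})\le\sum_{t<\tau}(B_{t+1}-B_t)\Pi_t\le\frac5w\sum_{t<\tau}B_{t+1}.$$
Combining this with (4),
$$E_W\sum_{t<\tau}B_{t+1}(v_t-16/w)\le0.\tag{5}$$

On $[1-p,1+p]$ the function $y^\theta$ lies in $[1/2,2]$ and has second derivative at most $2\theta^2$. Taylor's theorem therefore gives
$$E_W[S_{t+1}\mid\mathcal F_t]\le B_{t+1}\big(\bar Y_t^\theta+v_t/4096\big).$$
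Since $\theta\rho\ge1/(64w)$, we also have
$$S_t=B_{t+1}\bar Y_t^\theta(1-\rho)^{-\theta/2}\ge B_{t+1}\big(\bar Y_t^\theta+1/(256w)\big).$$
Subtracting, summing over $t<\tau$ and applying (5) yields $E_WS_\tau\le1$, which is (2). ∎

### A.4 Recursion

**Lemma A.5 (Recursion).** If $h\ge1$, $w\ge1$ and $\mathcal P_h(w)$ holds, then $\mathcal P_{h+1}(\lambda w)$ holds.

*Proof.* Fix a procedure at height $h+1$. We keep $P_W,P_L$ for the laws at height $h$. At height $h+1$ we use the following notation.

- $\mathbb P$ is the law with root $\mathsf L$, with expectation $\mathbb E$. Its subtrees are independent with law $P_W$.
- $\mathbb Q$ is the law with root $\mathsf W$, with expectation $\mathbb E_{\mathbb Q}$. Its subtrees are independent with law $(1-p)P_W+pP_L$.

Let $X_i$ be the likelihood ratio of $\omega_i$, and put
$$y_i=1-p+pX_i,\qquad z=\prod_iy_i=\mathbb Q(\omega)/\mathbb P(\omega).$$
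The likelihood ratio appearing in $\mathcal P_{h+1}$ is $1/z$. Write $\tau=\tau_W+\tau_L$, splitting the queries according to the label of the root's child above the queried leaf.

**Step 1: Apply the hypothesis to each subtree.** For $y=1-p+px$, we have
$$(y-1)^2/y\le pf(x)+2p^2(1-x)_+^2.$$
This follows from $y\ge px$ when $x\ge1$, and from $y\ge1/2$ when $x<1$. By (P1) and (P2), every procedure at height $h$ thus satisfies $E_W[(y-1)^2/y]\le p(1+8p)E_W\tau/w$, where $y=1-p+pX$.

Condition on all subtrees except the $i$-th. The procedure then becomes a procedure on subtree $i$, making $\tau_i$ queries. Under $\mathbb P$ its transcript has law $P_W$. Under $\mathbb Q$ its transcript has density $y_i$ with respect to $P_W$, and its expected contributions to $\tau_W$ and $\tau_L$ are $(1-p)E_W\tau_i$ and $pE_L\tau_i$. We apply the last bound and (P3), average over the other subtrees, and sum over $i$. This gives
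$$\mathbb E\sum_i\frac{(y_i-1)^2}{y_i}\le\frac{p(1+8p)}w\,\mathbb E\tau,\tag{6}$$
$$\mathbb E_{\mathbb Q}\sum_i\Big(1-\frac1{y_i}\Big)^2\le2K,\qquad\text{where } K:=\frac{p(1+p)}{(1-p)^2w}\,\mathbb E_{\mathbb Q}\tau_W,\tag{7}$$
$$\mathbb E_{\mathbb Q}\sum_i\frac{p\,\varphi(X_i)}{y_i}\le\frac{1+1/\ell}w\,\mathbb E_{\mathbb Q}\tau_L.\tag{8}$$

Now $\mathbb E_{\mathbb Q}\varphi(1/z)=-\mathbb E\sum_i\log y_i$. Since $-\log y\le(y-1)^2/y-(y-1)$ and $\mathbb Ey_i=1$, this is at most the left side of (6). As $p\lambda(1+8p)\le1+1/\ell$, property (P3) holds at height $h+1$.

**Step 2: Multiply the martingales.** With $m,\rho,\theta$ from Lemma A.4, define
$$M=\prod_im(\omega_i),\qquad\xi_t=1-(1-\rho)^{t/2},\qquad\bar N_t=(1-\xi_t)M_t,\qquad N_t=(1-\xi_t)^2M_t.$$
Each query changes one factor of $M$, so $M_t$ is a $\mathbb P$-martingale. By (1), $N_t\le z_t$. By (2) and Lemma C.1,
$$\mathbb E\bar N^\theta\le1.\tag{9}$$

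Put $A=\mathbb E(1-N)=\rho\,\mathbb E\sum_{t<\tau}N_t$. Suppose query $t+1$ lies in subtree $i$. Then (1) gives $N_t\le(1+p)z_t/y_{i,t}$. By Bayes' rule, child $i$ is $\mathsf W$ with conditional $\mathbb Q$-probability $(1-p)/y_{i,t}$. Hence
$$A\le\rho\,\frac{1+p}{1-p}\,\mathbb E_{\mathbb Q}\tau_W=K.\tag{10}$$

By (9), $\mathbb EN^2\le1$, and so $\mathbb E(N-1)^2\le2A$. Also $f(z)\le(z-N)+f(N)\le(z-N)+(N-1)^2$. Therefore
$$\mathbb E_{\mathbb Q}(1-1/z)_+^2=\mathbb Ef(z)\le3A\le3K.\tag{11}$$
Since $3p\lambda(1+p)\le4(1-p)^2$, property (P2) holds at height $h+1$.

It remains to prove (P1), whose left side is
$$I:=\mathbb E_{\mathbb Q}f(1/z)=\mathbb E(1-z)_+^2.$$

**Step 3: Compare $I$ with $A$ and keep the slack.** Define
$$\psi(v)=\frac{\theta(1-v)+v^\theta-1}{\theta-1},\qquad\Psi=\frac{\theta(1-N)+\bar N^\theta-1}{\theta-1}=\psi(\bar N)+\frac\theta{\theta-1}\,\xi\bar N.$$
For $v\ge0$ we have $\psi(v)\ge\big(1-\frac\theta{\theta-1}v\big)_+$. Since $0\le\xi\le1$, it follows that $\Psi\ge\xi$ and $\Psi\ge\xi N$.

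We also have $\Psi\ge\psi(N)$, because $\bar N\ge N$. On $[0,1]$ the function $\psi$ is decreasing, and $\theta\ge3$ gives
$$\psi(v)=1-v-v\int_v^1s^{\theta-2}\,ds\ \ge\ (1-v)^2(1+v/2).$$

Put $\Delta=\Psi-(1-z)_+^2$. If $z\ge1$, then $\Delta=\Psi$. If $z<1$, then $\Psi\ge\psi(z)\ge(1-z)^2(1+z/2)$, so $\Delta\ge z\Psi/3\ge\xi z/3$. In both cases,
$$\Delta\ge\tfrac13\,\xi\max\{N,\ \min(z,1)\}.\tag{12}$$
Write $\bar\Delta=\mathbb E\Delta\ge0$. By (9), $\mathbb E\Psi\le\theta A/(\theta-1)$, that is,
$$A\ge(1-64p)(I+\bar\Delta).\tag{13}$$

**Step 4: Small slack forces a large likelihood ratio.** Let $T=\ell-3$ and define
$$\Gamma=\min\{\log z,T\}\,\mathbf 1\{z\ge2\},\qquad G=(T+\log\xi)_+,\qquad\mu=\mathbb E[M;\ \xi\ge1/2],$$
with $G=0$ when $\xi=0$. On the event $\xi<1/2$ we have $M\le4N$. So (12) gives
$$A=\mathbb E\big[M(1-(1-\xi)^2)\big]\le\mu+8\,\mathbb E[\xi N]\le\mu+24\bar\Delta.$$

For $0<s\le1/2$, let $t$ be the largest integer with $\xi_t<s$. Then $\{\xi\ge s\}=\{\tau>t\}\in\mathcal F_t$. Using $z_t\ge N_t$ and the martingale property of $M$,
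$$\mathbb Q(\xi\ge s)=\mathbb E[z_t;\tau>t]\ge(1-s)^2\,\mathbb E[M;\tau>t]\ge(1-2s)\mu.$$
It follows that
$$\mathbb E_{\mathbb Q}G\ge\int_{e^{-T}}^{1/2}\mathbb Q(\xi\ge s)\,\frac{ds}s\ge(T-2)\mu.$$

Next we check that $zG\le z\Gamma+2e^T\xi\min(z,1)$.

- If $z<2$, use $G\le e^T\xi$ and $z\le2\min(z,1)$.
- If $2\le z<e^T$, use $G-\Gamma\le(\log(e^T\xi/z))_+\le e^T\xi/z$.
- If $z\ge e^T$, use $G\le T=\Gamma$.

Taking $\mathbb P$-expectations and applying (12) gives $\mathbb E_{\mathbb Q}\Gamma\ge\mathbb E_{\mathbb Q}G-6e^T\bar\Delta$. Since $24T+6e^T\le7e^T\le1/(2p)$, we conclude that
$$\mathbb E_{\mathbb Q}\Gamma\ge(\ell-5)A-\frac{\bar\Delta}{2p}.\tag{14}$$

**Step 5: A large likelihood ratio costs queries below losing children.** Let $J=\sum_i(1-1/y_i)$. Its summands are $\mathbb Q$-martingales that start at zero and never move at the same step. They are therefore orthogonal, and (7) gives $\mathbb E_{\mathbb Q}J^2\le2K$. By (11), $\mathbb Q(z\ge2)\le12K$. The Cauchy–Schwarz inequality yields $\mathbb E_{\mathbb Q}[|J|;\ z\ge2]\le5K$.

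The nonnegative numbers $\varphi(y_i)/y_i$ sum to $\log z-J$. By Lemma C.2,
$$\sum_i\frac{p\,\varphi(X_i)}{y_i}\ge2\min\{\log z-J,\ T\}\ge2\Gamma-2|J|\,\mathbf 1\{z\ge2\}.$$
We combine this with (8) and (14), and use $(\ell-5)/(1+1/\ell)\ge\ell-6$. The result is
$$\frac pw\,\mathbb E_{\mathbb Q}\tau_L\ge2p(\ell-6)A-\bar\Delta-10pK.\tag{15}$$

**Step 6: Add the two costs.** The definition of $K$ gives $\frac pw\mathbb E_{\mathbb Q}\tau_W\ge(1-3p)K$. Adding (15), and then using (10) and (13),
$$\frac pw\,\mathbb E_{\mathbb Q}\tau\ge(1+2p\ell-25p)A-\bar\Delta\ge(1+2p\ell-25p)(1-64p)(I+\bar\Delta)-\bar\Delta.$$
The coefficient of $I+\bar\Delta$ is at least $1+2p\ell-90p=p\lambda$, and $p\lambda\ge1$. So the right side is at least $p\lambda I$. This is (P1) at height $h+1$. ∎

### A.5 Completing the Proof of Theorem 5.3

We first finish Proposition A.1. For $\ell\ge45$, Lemmas A.3 and A.5 give $\mathcal P_h(w)$ with $w=\lambda^{h-1}/\kappa\ge\lambda^h/2$. By Jensen's inequality,
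$$E_Wf(X)=E_L(1-1/X)_+^2\ge\mathrm{TV}^2.$$
The proposition now follows from (P1).

Take an algorithm that is correct with probability at least $2/3$ and makes at most $c$ expected evaluations on every game satisfying Assumption 5.1 with uniform $\pi$. Fix $p'\in(p,1)$ and generate the random tree of height $D$ with parameter $p'$. Keep the first $n$ children of each node, and let $\pi$ be uniform on them.

By Hoeffding's inequality, every internal $\mathsf W$ node has at least $pn$ children labeled $\mathsf L$, except with probability at most $Dn^De^{-2n(p'-p)^2}$. This probability is $o(1)$ as $n\to\infty$. Outside the exceptional event, the labels are the true game values and Assumption 5.1 holds.

Stop the algorithm if it attempts more than $12c$ evaluations, and assign an arbitrary answer to runs that do not halt. By Markov's inequality, the error probability is at most $1/3+1/12+o(1)$ for either root label. So the probabilities of answering $\mathsf W$ under the two root labels differ by at least $1/6-o(1)$.

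The algorithm's coins and the uniform samples are independent of the labels. Some fixed choice of them therefore gives a procedure with $\tau\le12c$ and $\mathrm{TV}\ge1/6-o(1)$. Applying Proposition A.1 and letting $n\to\infty$ gives $12c\ge\lambda_-(p')^D/72$. Letting $p'\downarrow p$ proves the theorem. ∎

## B Algorithm and Pruning Analysis

### B.1 Proof of Theorem 5.2

**Error.** We show by induction on the height that $\mathrm{Solve}(s,k)$ errs with probability at most $p$ at an $\mathsf L$ state, and at most $(1-q)^k$ at a $\mathsf W$ state. There is no error at a leaf.

At a $\mathsf W$ state, each trial independently draws an $\mathsf L$ child and labels it correctly with probability at least $p(1-p)=q$. At an $\mathsf L$ state, all children are $\mathsf W$, so the error probability is at most
$$\sum_{j\ge1}(1-q)^{k_0+j}\le e^{-qk_0}/q\le p.$$
At the root, the error probability is thus at most $\max\{p,e^{-2(1-p)}\}\le1/3$.

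**Cost.** We count invocations of $\mathrm{Solve}$, each of which accounts for at most two calls. Let $c_h$ be the supremum of the expected count from a $\mathsf W$ state of height $h$, over all games and all $k$. We have $c_0=1$, and we set $c_{-1}=0$. From an $\mathsf L$ state of height $h$, the expected count is at most $1+kc_{h-1}$.

Consider a $\mathsf W$ state of height $h\ge1$ whose $\mathsf L$ children have total probability $r\ge p$. Put $r'=r(1-p)$. Trial $j$ is reached with probability at most $(1-r')^{j-1}$ and uses fresh randomness. So the expected count is at most
$$1+\sum_{j\ge1}(1-r')^{j-1}\Big[(1-r)c_{h-1}+r\big(1+(k_0+j)c_{h-2}\big)\Big].$$
Since $(1-r)/r'\le1/p$ and $r'\ge q$, this gives
$$c_h\le3+\frac{c_{h-1}}p+b\,c_{h-2},\qquad b=\frac{k_0+1/q}{1-p}.$$
For $p\le1/3$ we have $(1-p)^{-2}\le1+15p/4$ and $p\ell\le1/e$. Hence
$$pb\le\frac{2\ell+\kappa+1}{(1-p)^2}+\frac p{1-p}\le2\ell+7.$$
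It follows that $\lambda_+\ge1/p+pb$, and so $\lambda_+^2\ge\lambda_+/p+b$.

The recursion implies $c_h+3\le(c_{h-1}+3)/p+b\,c_{h-2}$. By induction, $c_h+3\le4\lambda_+^h$. The root uses $k=\lceil2/p\rceil\le2\lambda_+$, so the expected count is at most $8\lambda_+^D$ for either root label. ∎

### B.2 Proof of Proposition 5.5

We show that
$$1-\exp(-k^He^{-\kappa k})\ \le\ \mathrm{err}(p,H,k)\ \le\ Hk^He^{-\kappa k}.\tag{16}$$

**Upper bound.** Explore the sampled tree from the root. At the true winner's turns, follow the first sampled winning move. At the other player's turns, follow all sampled moves. The pruned value is correct unless some explored turn of the winner has no sampled winning move.

At most $Hk^H$ turns of the winner are explored. Whether a state is explored depends only on the samples at its ancestors. So each explored turn fails with conditional probability at most $e^{-\kappa k}$, and a union bound applies.

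**Lower bound.** Take $\mathcal A=\{1,\dots,n\}$. Let the second player win exactly when the last move of the game is at most $\lceil pn\rceil$. Let $\pi$ be uniform at the first player's turns and at the last turn, and a point mass at the second player's earlier turns. Every move before the last is optimal, so Assumption 5.1 holds.

Let $n\to\infty$ with $H$ and $k$ fixed. With probability tending to one, the sampled tree has $k^H$ distinct states at the last turn. The first player can steer the pruned game to any of them. The pruned value is therefore wrong if all $k$ samples are bad at any one of these states. The probability of this event tends to $1-(1-e^{-\kappa k})^{k^H}$, which proves (16).

**Threshold.** The function $k\mapsto H\log k-\kappa k$ is concave, and it decreases for $k\ge H/\kappa$. At $k=2$ it tends to $+\infty$. At $k=(1\pm\epsilon)\kappa^{-1}H\log H$ it equals $(\mp\epsilon+o(1))H\log H$. Both limits follow from (16). ∎

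### B.3 Proof of Proposition 5.6

Put $e_d=\varepsilon+\sum_{d\le i<D}\eta_i$. Call an estimate at depth $d$ *high* if it exceeds the true value by more than $e_d$, and *low* if it falls short by more than $e_d$. We show by backward induction that it is high with probability at most $\beta$, and low with probability at most $(1-p+p\beta)^k\le\beta$. Neither event occurs at a leaf.

An estimate is not low if some trial draws an $\eta_d$-optimal action and the estimate of that child is not high. Each trial does so independently with probability at least $p(1-\beta)$. This gives the bound for low estimates.

An estimate is high only if the estimate of some child is low. This has probability at most $k(1-p+p\beta)^k\le\beta$.

Finally, if $k\ge\frac4p\log\frac2{p\beta}$, then
$$k(1-p+p\beta)^k\le ke^{-pk/2}\le\frac4{ep}\,e^{-pk/4}\le\beta.\qquad∎$$

## C Auxiliary Lemmas

**Lemma C.1 (Interleaving).** Let $S\ge0$ be a function of transcripts at height $h$. Suppose $S(\emptyset)=1$ and $E_WS\le1$ for every procedure. Then every procedure on independent trees with law $P_W$ satisfies $\mathbb E\prod_iS(\omega_i)\le1$.

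*Proof.* Let $S^*(\omega)=\sup E_W[S\mid\omega]$, with the supremum over continuations from $\omega$. A procedure can make the queries of $\omega$ and continue only if the answers match. So $S^*(\omega)\le1/P_W(\omega)<\infty$. Also $S\le S^*$ and $S^*(\emptyset)=1$.

Making one query and then continuing almost optimally shows that $S^*_t$ is a supermartingale for every choice of queries. Given the transcript, the trees are independent, and each query changes one factor of $\prod_iS^*(\omega_i)$. This product is therefore a supermartingale starting at $1$, and it dominates $\prod_iS(\omega_i)$. ∎

**Lemma C.2.** Let $\ell\ge45$, $x\ge0$ and $y=1-p+px$. Then
$$\frac{p\,\varphi(x)}y\ge2\min\Big\{\frac{\varphi(y)}y,\ \ell-1\Big\}.$$

*Proof.* Regard $F=p\varphi(x)-2\varphi(y)$ as a function of $y$. Then $F(1)=F'(1)=0$ and
$$F''(y)=\frac1{y-1+p}-\frac2y.$$
So $F$ is convex, and hence nonnegative, on $[1-p,2-2p]$. It is concave for $y\ge2-2p$.

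At $y=1/p$ we have $x\ge(1-p)/p^2$, and therefore
$$\frac{p\varphi(x)}y\ge(1-p)(2\ell-\kappa-1)\ge2\ell-2+2p=\frac{2\varphi(y)}y.$$
By concavity, $F\ge0$ on all of $[1-p,1/p]$.

For $y>1$, the quantity $p\varphi(x)/y$ is the product of the nonnegative increasing functions $\varphi(x)/(x-1)$ and $(y-1)/y$. It therefore stays at least $2\ell-2$ for $y\ge1/p$. ∎
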